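\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\One{\mathbf{1}}
\def\epsres{\epsilon_{res}}
\def\Lip{\mathrm{Lip}}
\def\Bsp{\mathcal{B}}
\def\Poly{\mathcal{P}}
\def\Reach{\mathcal{R}}
\def\Van{\mathcal{I}}
\def\Dir{\mathcal{V}}
\def\Src{\mathsf{S}}
\def\Rel{\mathsf{R}}
\def\Frm{\mathsf{F}}

\begin{document}

\title{The Embedding Dimension That Graph Convolutional Networks Need to Distinguish Random Graph Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The embedding dimension is a basic hyperparameter of a graph convolutional network (GCN). Magner, Baranwal and Hero asked how it affects the ability of a GCN to distinguish graphons from noisy embeddings of their sample graphs, and they expected smaller dimension to do worse. We show that the answer depends on how the adjacency matrix is normalized. With sum or symmetric normalization, dimension one is enough: a deep enough scalar GCN, even an untrained one, distinguishes any pair of graphons that a fixed message-passing network of any size distinguishes. This holds for activations such as $\tanh$ and swish; for the ReLU, dimension two with suitable weights suffices. With sum normalization, linear combinations of these narrow GCNs moreover approximate every message-passing network, uniformly over all graphs of all sizes. With random walk normalization, in contrast, each added dimension gives strictly more power. For every $m\ge2$ we exhibit two graphons that are distinguished with dimension $m$ and two layers, but not with dimension $m-1$ and any number of layers. For the same pair, general message passing with $K$ rounds and $d$ real numbers per message succeeds if and only if $d(K-1)\ge m$. The positive results rest on a spectral argument that undoes graph diffusion, and the negative results on the fact that fewer than $m$ vectors cannot orient $\R^m$.
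\end{abstract}

\section{Introduction}

Many classification problems in chemistry, biology and the social sciences have graphs as their inputs. A standard approach is to map each graph to a vector with a \emph{graph convolutional network} (GCN)~\cite{kipf}. Every vertex holds $d$ numbers. Each layer diffuses these numbers along the edges, mixes them by a weight matrix, and applies a nonlinearity. The vectors of the last layer are averaged over the vertices. The \emph{embedding dimension} $d$ governs the memory and the work spent in each layer, so one would like to know what is lost by making it small.

Magner, Baranwal and Hero~\cite{mbh,mbhlong} proposed measuring the power of a GCN by a hypothesis test. A large graph is sampled from one of two graphons, and the graphon must be identified from a slightly perturbed embedding of the sample. They studied the effect of depth when $d$ equals the number of vertices. They left the role of $d$ as an open problem, with the expectation that lowering it harms discrimination. In this paper we settle whether it does, for each of the three usual normalizations of the adjacency matrix.

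\subsection{Prior Work}

On finite graphs, message passing is as powerful as the Weisfeiler--Leman (WL) test~\cite{xu,morris}. The dimension needed for this was lowered from linear in the number of vertices~\cite{morris} to polylogarithmic~\cite{aamand}, and then to one by Amir, Gortler, Avni, Ravina and Dym~\cite{amir}. Bravo, Kozachinskiy and Rojas~\cite{bravo} gave a short proof of the last result. These two papers are the closest to ours. Both use the fact that finite graphs have only countably many WL colors, so that a single real number can encode a multiset of colors. The resulting gaps between outputs are not bounded below as the graphs grow, and so these results do not apply to the noisy testing problem. A graphon may have a continuum of colors, and our Theorem~\ref{thm:hierarchy} shows that a scalar network cannot in general simulate WL round by round on graphons.

Greb\'ik and Rocha~\cite{grebik} extended WL equivalence, also called fractional isomorphism, to graphons. B\"oker, Levie, Huang, Villar and Morris~\cite{boker} proved that message-passing networks separate exactly the pairs of graphons that are not fractionally isomorphic, together with a universal approximation theorem. Their networks have unbounded dimension. Keriven, Bietti and Vaiter proved convergence of GCNs on large random graphs~\cite{keriven1} and studied the extra power given by vertex identifiers~\cite{keriven2}.

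Loukas~\cite{loukas} proved lower bounds on the product of depth and width by counting communicated bits. Topological arguments bound the dimension of continuous injective encodings of multisets~\cite{corso,amir}. Neither method applies when messages are exact real numbers and the network may be tailored to a single pair of models, as it may here.

Our proofs borrow several ideas. Imitating a linear layer by magnifying the activation near one point is standard for deep narrow networks~\cite{kidger}. Studying reachable states through small perturbations, and through the ranks of analytic maps, comes from nonlinear control~\cite{jakubczyk}. Our hard pair differs by a single twist, in the spirit of Cai, F\"urer and Immerman~\cite{cfi}. It exploits the classical fact that $SO(m)$ and $O(m)$ have the same invariants on fewer than $m$ vectors~\cite{weyl}.

\subsection{Our Contributions}

We first prove that mixing channels is unnecessary (Theorem~\ref{thm:universal}). Every message-passing network is approximated, simultaneously on all graphs, by a GCN with diagonal weight matrices followed by a linear map.

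We then show that, with sum or symmetric normalization, a single channel distinguishes every pair of graphons that are not fractionally isomorphic (Theorem~\ref{thm:scalar}). This lowers the dimension in the separation theorem of~\cite{boker} from unbounded to one. For analytic activations, almost every choice of weights works, and the depth needed is at most the sum of the ranks of the graphons. Some activations, including the ReLU, require two channels in our proofs.

Finally, we construct an explicit hard pair for each $m$ (Theorem~\ref{thm:hierarchy}). It shows that for the random walk normalization, which is the one used in~\cite{mbh}, the expectation stated there is correct in a strong form: no amount of depth makes up for one missing dimension. It also gives an exact tradeoff between depth and dimension for general message passing.

\subsubsection{Relation between the positive and negative results}

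A scalar GCN appears to have no room to store one intermediate result while it computes another. However, a small perturbation of the features survives in later layers, and the diffusion that it suffers can be undone because the diffusion operator is self-adjoint. Meanwhile, the biases can start a new computation at every layer, since diffusing a constant gives information about degrees. The random walk matrix maps constants to constants, so this last step is unavailable for it. Degree information then enters only once, through $d$ channels.

\section{Notation and Model}

\subsection{Graph Convolutional Networks}

Let $G$ have $n$ vertices and adjacency matrix $A$. Put $\delta_i=\deg(i)/n$ and $\Delta=\mathrm{diag}(\delta_i)$. The \emph{diffusion matrix} is
\begin{equation}
Q=\Delta^{-p}\,(A/n)\,\Delta^{-q},
\end{equation}
with zero rows and columns at isolated vertices. We consider the \emph{sum} normalization $(p,q)=(0,0)$, the \emph{symmetric} normalization $(\frac12,\frac12)$, and the \emph{random walk} normalization $(1,0)$.

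A GCN of dimension $d$ and depth $K$ has weight matrices $\Theta^{(k)}\in\R^{d\times d}$, biases $\beta^{(k)}\in\R^{1\times d}$, an activation $\sigma$, and a Lipschitz initial embedding $\psi:[0,1]\to\R^{1\times d}$. The $i$th row of $M^{(0)}$ is $\psi(\delta_i)$, and
\begin{equation}\label{eq:gcn}
M^{(k)}=\sigma\big(QM^{(k-1)}\Theta^{(k)}+\One\beta^{(k)}\big),\qquad \hat H=\tfrac1n\One^TM^{(K)}.
\end{equation}
There are no skip connections. We call the GCN \emph{scalar} if $d=1$. The recurrence of~\cite{mbh} is the random walk case with zero biases. That paper takes $d=n$, with embedding entries of order $1/n$. Since we study fixed $d$, we start from degree features, and the entries have order one.

Our benchmark is a much larger class. In a \emph{message-passing network} with $K$ rounds and message dimension $d$, each vertex $i$ keeps a record $r_i$, which initially consists of $\delta_i$. In round $k$, it appends $\frac1n\sum_jA_{ij}f_k(r_j)$ to its record, where $f_k$ is an arbitrary Lipschitz map into $\R^d$. The \emph{node output} is a Lipschitz function of the final record, and $\hat H$ is its average over the vertices. Thus vertices have unlimited memory. When the $\delta_i$ are bounded away from zero, a GCN with any of the three normalizations is a message-passing network with the same $d$ and $K$.

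\subsection{Graphons}

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. To sample $G\sim W$, draw independent uniform points $x_1,\dots,x_n$ and join each pair $i\ne j$ independently with probability $W(x_i,x_j)$. Any standard atomless probability space may replace $[0,1]$. We write
\[
T_Wf(x)=\int W(x,y)f(y)\,dy,\qquad d_W=T_W1,\qquad Q_Wf=d_W^{-p}\,T_W(d_W^{-q}f).
\]
The \emph{rank} of $W$ is the rank of $T_W$. As in~\cite{mbh}, we assume that $W\ge\ell$ for some $\ell>0$, except in Theorem~\ref{thm:universal} and Lemma~\ref{lem:trees}.

A network is run on $W$ by replacing $A/n$, $\delta_i$, $Q$ and the vertex average by $T_W$, $d_W(x)$, $Q_W$ and the integral. We denote the resulting GCN features by $h^{(k)}$ and the output by $H_W$. The network \emph{separates} $W_0$ and $W_1$ if $H_{W_0}\ne H_{W_1}$.

The \emph{tree functions} of an operator $T$ form the smallest family that contains $1$ and contains $\prod_{i=1}^kTf_i$ whenever it contains $f_1,\dots,f_k$. They are indexed by rooted trees, and the family is closed under products. For $T=T_W$, their integrals are the homomorphism densities $t(\tau,W)$ of trees $\tau$. Two graphons are \emph{fractionally isomorphic} if all their tree densities agree~\cite{grebik}.

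\subsection{Main Hypothesis Testing Problem}

We use the problem of~\cite{mbh}. A fair bit $b$ is drawn, and $G\sim W_b$ is sampled on $n$ vertices. Independent noise, uniform on $[-\epsres,\epsres]$, is added to each entry of $\hat H$. A test must estimate $b$ from the result. We write $\|\cdot\|_\infty$ for the supremum norm and $\|\cdot\|_{op,\infty}$ for the matrix norm that it induces.

\section{Main Results}

\begin{definition}[Admissible and regular activations]
An activation $\sigma:\R\to\R$ is \emph{admissible} if it is Lipschitz and not affine. It is \emph{regular} if, in addition,
\begin{itemize}
\item $\sigma(0)=0$, and $\sigma'(0)$ exists and is nonzero;
\item on some open interval, $\sigma$ is $C^\infty$ and is not a polynomial.
\end{itemize}
We put $d_\sigma=1$ if $\sigma$ is regular, and $d_\sigma=2$ otherwise.
\end{definition}

All activations below are admissible. The functions $\tanh$, swish and GELU are regular and real analytic, and ELU is regular. The ReLU and the logistic sigmoid have $d_\sigma=2$.

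We begin with a routine reduction of the testing problem to separation; compare~\cite{keriven1}. For a GCN, let $B$ bound $\Lip(\psi)$ and all $\|h^{(k)}\|_\infty$ on both graphons, and let
\[
\Lambda=\max\Big\{1,\ \max_{1\le j\le K}\prod_{k=j}^K\gamma\,\Lip(\sigma)\,\|\Theta^{(k)T}\|_{op,\infty}\Big\}.
\]
Here $\gamma=\sqrt{2/\ell}$ for the symmetric normalization, and $\gamma=1$ for the other two.

\begin{proposition}[Probability of error]\label{prop:error}
Let $W_0,W_1\ge\ell$.
\begin{itemize}
\item[(a)] If a fixed network separates $W_0,W_1$ and $\epsres\le\frac14\|H_{W_0}-H_{W_1}\|_\infty$, then some test has probability of error $e^{-\Omega(n)}$.
\item[(b)] Suppose that a GCN with $d,K\le n$, which may depend on $n$, does not separate them. Then, for a constant $C$ depending only on $\ell$, every test has probability of error at least
\begin{equation}\label{eq:error}
\frac12-\frac Cn-\frac{C\,dK\Lambda B}{\epsres}\sqrt{\frac{\log n}{n}}.
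\end{equation}
For a fixed message-passing network that does not separate them, the probability of error is at least $\frac12-o(1)$ whenever $\epsres\gg\sqrt{\log n/n}$.
\end{itemize}
\end{proposition}

Our first theorem says that narrow GCNs span everything that message passing can compute.

\begin{theorem}[Universality of narrow GCNs]\label{thm:universal}
Let $u$ be a real-valued node output of a message-passing network, and let $\epsilon>0$. There are finitely many GCNs of dimension $d_\sigma$, with sum normalization, a common depth and $\psi\equiv1$, and a linear combination $\tilde u$ of their last-layer features, such that
\[
\|u_W-\tilde u_W\|_{L^2[0,1]}\le\epsilon\qquad\text{for every graphon }W.
\]
In particular, $\frac1n\sum_i(u(i)-\tilde u(i))^2\le\epsilon^2$ on every finite graph.
\end{theorem}

For regular $\sigma$, these networks run side by side form one GCN with diagonal weight matrices. For a given pair of graphons, a single narrow network is enough.

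\begin{theorem}[Distinguishability in dimension one]\label{thm:scalar}
Fix the sum or the symmetric normalization. The following are equivalent.
\begin{itemize}
\item[(i)] $W_0$ and $W_1$ are not fractionally isomorphic.
\item[(ii)] Some message-passing network separates them.
\item[(iii)] Some GCN of dimension $d_\sigma$, with affine $\psi$, separates them.
\end{itemize}
Suppose that these hold and that $\sigma$ is regular and real analytic. Then there is a $K_0$ such that, for every $K\ge K_0$, the scalar GCN of depth $K$ with affine $\psi$ separates $W_0,W_1$ for Lebesgue almost every value of its $2K+2$ parameters. If the graphons have finite ranks $r_0,r_1$, one may take $K_0=r_0+r_1$.
\end{theorem}

\begin{remark}
The parameters may be drawn from any density, including one supported on arbitrarily small weights. By Proposition~\ref{prop:error}, the one number produced by this untrained network identifies the graphon with exponentially small error, at a noise level that does not depend on $n$.
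\end{remark}

We now turn to pairs for which the dimension matters.

\begin{theorem}[A strict hierarchy]\label{thm:hierarchy}
For every $m\ge2$ there are graphons $W_0,W_1$ with values in $[\frac1{16},\frac34]$, rank at most $2m^2+2m$ and the same degree distribution, for which the following hold.
\begin{itemize}
\item[(a)] With random walk normalization, no GCN of dimension $d<m$ separates them, whatever its depth, activation, weights, biases and initial embedding.
\item[(b)] For each normalization and each admissible $\sigma$, a GCN of dimension $m$ and depth $2$ separates them. With random walk normalization and real analytic $\sigma$, its biases may be taken to be zero.
\item[(c)] Some message-passing network with $K$ rounds and message dimension $d$ separates them if and only if
\[
d(K-1)\ge m.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Parts (a) and (b) apply to the bias-free recurrence of~\cite{mbh} with $\tanh$ or swish. Fix a small constant $\epsres$. With dimension $m$, the probability of error can be made $e^{-\Omega(n)}$. With dimension $m-1$, it is at least $\frac12-o(1)$ by (\ref{eq:error}), even for networks that depend on $n$, provided that $K\Lambda B\le n^{1/2-\epsilon_0}$ for some $\epsilon_0>0$ and $K\le n$.
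\end{remark}

\begin{remark}
For the same pair with sum or symmetric normalization, a scalar $\tanh$ network does succeed. The least depth at which it does so lies between $m+1$ and $4m^2+4m$. In particular, $K_0$ cannot be bounded in terms of the depth of a wide separating network.
\end{remark}

\section{Proofs}

We repeatedly use the theorem of Leshno, Lin, Pinkus and Schocken~\cite{leshno}: if $\sigma$ is continuous and not a polynomial, then the functions $z\mapsto\sigma(wz+\beta)$ span a dense subspace of $C(J)$ for every compact interval $J$. We refer to it as \emph{ridge density}. It applies to every admissible $\sigma$.

\subsection{Proof of Proposition~\ref{prop:error}}

Let $G\sim W$ and $1/n\le t\le\ell/4$. Let $f$ be a fixed bounded function. Given $x_i$, the variables $A_{ij}f(x_j)$, $j\ne i$, are independent with mean $T_Wf(x_i)$. By Hoeffding's inequality,
\begin{equation}\label{eq:hoeffding}
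\Big|\frac1n\sum_jA_{ij}f(x_j)-T_Wf(x_i)\Big|\le2t\|f\|_\infty
\end{equation}
except with probability $2e^{-nt^2/2}$. Apply this for every $i$, to $f=1$ and to each coordinate of $d_W^{-q}h^{(k)}$ with $k<K$. Require also that the average of $h^{(K)}(x_i)$ be within $Bt$ of $H_W$. The total probability of failure is at most $6ndKe^{-nt^2/2}$.

On the remaining event, $|\delta_i-d_W(x_i)|\le2t$ and $\delta_i\ge\ell/2$, so the row sums of $Q$ are at most $\gamma$. Let $e_k=\max_i\|M^{(k)}_i-h^{(k)}(x_i)\|_\infty$. Then $e_0\le2Bt$ and
\[
e_k\le\Lip(\sigma)\|\Theta^{(k)T}\|_{op,\infty}\,(\gamma e_{k-1}+C_\ell Bt).
\]
Hence $\|\hat H-H_W\|_\infty\le C'_\ell K\Lambda Bt$. For a fixed message-passing network, we apply (\ref{eq:hoeffding}) to the messages computed on $W$. The same induction then gives $\|\hat H-H_W\|_\infty=O(t)$.

For (a), take $t$ to be a small constant and output the index of the nearer of $H_{W_0},H_{W_1}$. For (b), take $t=\sqrt{8\log n/n}$, so that the probability of failure is $O(1/n)$. Shifting the noise by $v\in\R^d$ changes its law by at most $d\|v\|_\infty/(2\epsres)$ in total variation. We compare the law of the observation under each hypothesis with that of $H_{W_0}=H_{W_1}$ plus noise. The claim follows because the optimal probability of error is $\frac12(1-d_{TV})$. \hfill$\square$

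\subsection{The main lemma}

We treat a whole family of kernels at once. Let $(\Xi,\nu)$ be a probability space and $\Omega=\Xi\times[0,1]$. Let $U(\xi,x,y)$ be bounded, measurable and symmetric in $x,y$, and put
\[
Th(\xi,x)=\int U(\xi,x,y)h(\xi,y)\,dy.
\]
A \emph{narrow feature} is a coordinate of any layer of a GCN of dimension $d_\sigma$ that uses the diffusion operator $T$ and starts from the constant $1$. The parameters of the GCN do not depend on $\xi$.

\begin{lemma}\label{lem:main}
Every tree function of $T$ lies in the closed linear span of the narrow features in $L^2(\Omega)$.
\end{lemma}

The plan is to consider all polynomial identities satisfied by the narrow features, and to show that they remain true after translation by any tree function.

\begin{proof}
\emph{Step 1: Polynomials.} Let $\Bsp$ be the Banach space of functions on $\Omega$ with norm $\operatorname{ess\,sup}_\xi\|h(\xi,\cdot)\|_2$. The operator $T:\Bsp\to L^\infty(\Omega)$ is bounded. For $h\in\Bsp$, write $h^{\otimes r}(\xi,x_1,\dots,x_r)=\prod_ih(\xi,x_i)$. Let $\Poly$ be the space of functions $F:\Bsp\to\R$ of the form
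\[
F(h)=\sum_{r=0}^{s}\langle k_r,h^{\otimes r}\rangle,\qquad k_r\in L^2(\Xi\times[0,1]^r),
\]
\emph{whose value depends on $h$ only through $Th$}. Such functions are continuous polynomials on $\Bsp$.

The space $\Poly$ is closed under dilations of the argument, translations by $g\in\Bsp$, and the directional derivatives $\partial_gF(h)=DF(h)[g]$. If $F\in\Poly$ and $P$ is a real polynomial, then $h\mapsto F(P(Th))$ also belongs to $\Poly$. To see this, write each power of $Th(\xi,x_i)$ as a multiple integral and integrate out the $x_i$. The new kernels are bounded by a constant times $\|k_r(\xi,\cdot)\|_2$.

\emph{Step 2: Undoing the diffusion.} We claim that, for $F\in\Poly$ and $h\in\Bsp$,
\begin{equation}\label{eq:undo}
F(T^jh)=0\ \text{ for all }j\ge1\quad\Longrightarrow\quad F(h)=0.
\end{equation}
Take $L>\|U\|_\infty$ and put $h_j=h-(I-T^2/L^2)^jh$, which lies in $T\Bsp$. On almost every fiber $\{\xi\}\times[0,1]$, the $L^2$ norm of $h_j$ is at most that of $h$, and $h_j$ converges to the projection $h'$ of $h$ onto the orthogonal complement of the kernel of $T$. Thus $h'\in\Bsp$ and $Th'=Th$, so we may replace $h$ by $h'$ in (\ref{eq:undo}).

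Let $T_r$ be the operator on $L^2(\Xi\times[0,1]^r)$ that applies $T$ in each of the $r$ variables, with $T_0=I$. It is bounded and self-adjoint, and $(Tg)^{\otimes r}=T_rg^{\otimes r}$. By dominated convergence, $h_j^{\otimes r}\to h'^{\otimes r}$ in $L^2$. Hence $h'^{\otimes r}$ lies in the closure of the range of $T_r$, and so it is orthogonal to the kernel of $T_r$. Applying the spectral theorem to each $T_r$ and summing over $r$, we obtain a finite, compactly supported signed measure $\eta$ on $\R$ such that
\[
F(T^jh')=\int\lambda^j\,d\eta(\lambda)\quad(j\ge0),\qquad\eta(\{0\})=0.
\]
By hypothesis, all moments of $\lambda\,d\eta(\lambda)$ vanish. By the Weierstrass theorem, this measure is zero. Therefore $\eta=0$ and $F(h')=0$.

\emph{Step 3: Reachable states and free directions.} Let $\Reach$ be the closure in $\Bsp$ of the set of linear combinations of the $d_\sigma$ coordinates of one layer of one network. When $d_\sigma=1$, these combinations are just the multiples of single features. The set $\Reach$ is closed under scalar multiplication and under the maps
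\begin{equation}\label{eq:layer}
h\mapsto\sum_{i=1}^{d_\sigma}c_i\,\sigma(w_iTh+\beta_i).
\end{equation}
It is also closed under $h\mapsto Th+\beta$ for every constant $\beta$. Indeed, $z=Th+\beta$ is bounded. If $\sigma$ is regular, then $\sigma(\epsilon z)/(\epsilon\sigma'(0))\to z$ uniformly as $\epsilon\to0$. Otherwise, choose a point $\beta_0$ at which $\sigma'(\beta_0)$ exists and is nonzero, and use two channels to form $(\sigma(\beta_0+\epsilon z)-\sigma(\beta_0))/(\epsilon\sigma'(\beta_0))$.

Define
\[
\Van=\{F\in\Poly:F=0\text{ on }\Reach\},\qquad
\Dir=\{g\in\Bsp:F(\cdot+tg)\in\Van\text{ for all }F\in\Van,\ t\in\R\}.
\]
Both are linear spaces, and $\Van$ is closed under dilations of the argument. Since $T\Reach\subseteq\Reach$, Step 2 shows that for $F\in\Poly$,
\begin{equation}\label{eq:iff}
F\in\Van\iff F\circ T\in\Van.
\end{equation}
This gives a criterion for membership in $\Dir$:
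\begin{equation}\label{eq:criterion}
F(Th+g)=0\ \text{ for all }F\in\Van,\ h\in\Reach\quad\Longrightarrow\quad g\in\Dir.
\end{equation}
Indeed, by dilating $F$ and $h$ we may replace $g$ by $tg$ in the hypothesis, and then (\ref{eq:iff}) applies to $F(\cdot+tg)$.

Since $Th+1\in\Reach$ for $h\in\Reach$, the criterion gives $1\in\Dir$. If $f\in\Dir$ and $F\in\Van$, then $F\circ T\in\Van$, so $F(Th+Tf)=0$ on $\Reach$. Hence $Tf\in\Dir$. In the next two steps we prove that
\begin{equation}\label{eq:powers}
f\in\Dir\quad\Longrightarrow\quad(Tf)^k\in\Dir\ \text{ for all }k\ge0.
\end{equation}
The cases $k=0,1$ are done. Fix $f\in\Dir$ and $k\ge2$, and assume (\ref{eq:powers}) for smaller exponents.

\emph{Step 4: Powers, for regular $\sigma$.} In the interval where $\sigma$ is smooth and not a polynomial, there is a subinterval on which $\sigma^{(k)}\ne0$. There $\sigma'$ does not vanish identically. So we can choose $\beta$ such that the Taylor coefficients $a_j=\sigma^{(j)}(\beta)/j!$ satisfy $a_1a_k\ne0$.

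For $G\in\Van$ and $u\in\Bsp$, let $G^{[j]}(u)$ be the $j$th Taylor coefficient at $w=0$ of
\[
w\mapsto G(\sigma(\beta+wTu)).
\]
It equals the coefficient of $w^j$ in $G\big(\sum_{i\le j}a_iw^i(Tu)^i\big)$, so $G^{[j]}\in\Poly$. It vanishes on $\Reach$ by (\ref{eq:layer}). Thus $G^{[j]}\in\Van$. Since $f\in\Dir$, every $G^{[j]}$ vanishes on $f+\Reach$.

Now fix $h\in\Reach$ and $F\in\Van$ of degree at most $s$. For $0<\epsilon\le1$, put
\[
g_\epsilon=\sum_{j<k}a_j\epsilon^j(Tf)^j,\qquad
G_\epsilon(y)=F\big(\epsilon^{-k}(y-g_\epsilon)\big),\qquad
u_\epsilon=f+\epsilon^{k-1}h.
\]
By induction $g_\epsilon\in\Dir$, so $G_\epsilon\in\Van$. Also $u_\epsilon\in f+\Reach$. Hence all Taylor coefficients at $0$ of
\[
\chi_\epsilon(w)=G_\epsilon(\sigma(\beta+wTu_\epsilon))
\]
are zero. The norms $\|Tu_\epsilon\|_\infty$ and $\|g_\epsilon\|_\infty$ are bounded uniformly in $\epsilon$. So $\chi_\epsilon$ is smooth on an interval $|w|\le w_0$ that does not depend on $\epsilon$, and there $|\chi_\epsilon^{(N)}|\le C_N\epsilon^{-ks}$ for every $N$. Taylor's theorem with $N=ks+1$ gives $\chi_\epsilon(\epsilon)=O(\epsilon)$.

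On the other hand, uniformly on $\Omega$,
\[
\sigma(\beta+\epsilon Tu_\epsilon)=\sigma(\beta+\epsilon Tf+\epsilon^kTh)
=g_\epsilon+\epsilon^k\big(a_1Th+a_k(Tf)^k\big)+O(\epsilon^{k+1}).
\]
Letting $\epsilon\to0$, we obtain $F(a_1Th+a_k(Tf)^k)=0$. We replace $h$ by $h/a_1$ and apply (\ref{eq:criterion}) to conclude that $(Tf)^k\in\Dir$.

\emph{Step 5: Powers, when $d_\sigma=2$.} For $h\in\Reach$ and $\epsilon\ne0$, the function
\[
\frac{\sigma(\beta_0+\epsilon Th)}{\epsilon\sigma'(\beta_0)}+t\,\sigma(wTh+\beta)
\]
lies in $\Reach$. Since $1\in\Dir$, every $G\in\Van$ still vanishes on it after we subtract the constant $\sigma(\beta_0)/(\epsilon\sigma'(\beta_0))$. Letting $\epsilon\to0$ gives $G(Th+t\sigma(wTh+\beta))=0$. We differentiate at $t=0$ and apply ridge density. This shows that
\[
G^\sharp(h):=DG(Th)\big[(Th)^k\big]
\]
vanishes on $\Reach$. It is the coefficient of $t$ in $G(Th+t(Th)^k)$, so it lies in $\Poly$, and hence in $\Van$.

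Given $F\in\Van$, apply this to $G(y)=F((y-Tf)/\epsilon)$, which lies in $\Van$ because $Tf\in\Dir$. For $h\in\Reach$ we get
\[
0=\epsilon\,G^\sharp(f+\epsilon h)=DF(Th)\big[(Tf+\epsilon Th)^k\big].
\]
Let $\epsilon\to0$ and put $g=(Tf)^k$. Then $(\partial_gF)\circ T\in\Van$, so $\partial_gF\in\Van$ by (\ref{eq:iff}). This holds for every $F\in\Van$. Hence the finite sum $F(\cdot+tg)=\sum_jt^j\partial_g^jF/j!$ lies in $\Van$, and $g\in\Dir$.

\emph{Step 6: Conclusion.} By (\ref{eq:powers}) and polarization, $\prod_iTf_i\in\Dir$ whenever all $f_i\in\Dir$. So $\Dir$ contains every tree function.

Let $\varphi\in L^2(\Omega)$ be orthogonal to all narrow features. Then $\langle\varphi,\sigma(wTh+\beta)\rangle=0$ for all $h\in\Reach$ and all $w,\beta$. By ridge density, the polynomial $h\mapsto\langle\varphi,(Th)^k\rangle$ lies in $\Van$ for every $k\ge0$. Since $0\in\Reach$, it vanishes on $\Dir$. By polarization, $\langle\varphi,\prod_{i=1}^kTf_i\rangle=0$ for all $f_i\in\Dir$. Thus $\varphi$ is orthogonal to every tree function, which proves the lemma.
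\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal}}

We need the following standard fact; compare~\cite{grebik,boker}.

\begin{lemma}\label{lem:trees}
Each coordinate of the node output of a message-passing network is a limit of linear combinations of tree functions of $T_W$, uniformly over all graphons $W$ and points $x$.
\end{lemma}

\begin{proof}
Such limits form a uniformly closed algebra of bounded functions of $(W,x)$. It contains $1$ and is preserved by $T_W$. By the Weierstrass theorem, it is also closed under applying a continuous function to finitely many of its members. These operations generate all records and outputs.
\end{proof}

Let $\mathcal W$ be the space of graphons under the cut distance, with graphons at distance zero identified. It is compact, and homomorphism densities are continuous on it~\cite{lovasz}. For a linear combination $f$ of features of GCNs of dimension $d_\sigma$ with $\psi\equiv1$, put $e_f(W)=\|u_W-f_W\|_2^2$. By Lemma~\ref{lem:trees}, $e_f$ is a uniform limit of linear combinations of tree densities, so $e_f\in C(\mathcal W)$.

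Suppose that $\max e_f>\epsilon^2$ for every $f$. Since $e_f$ is convex in $f$, the set $\{e\in C(\mathcal W):e\ge e_f\text{ for some }f\}$ is convex. It is disjoint from the open convex set $\{e:\max e<\epsilon^2\}$. By the Hahn--Banach theorem, a nonzero continuous functional separates the two. It is positive, because it is bounded above on the second set. After normalization, it is a probability measure $\mu$ on $\mathcal W$ with
\begin{equation}\label{eq:minimax}
\int e_f\,d\mu\ge\epsilon^2\qquad\text{for every }f.
\end{equation}

Every probability measure on $\mathcal W$ is the law of $U(\xi,\cdot,\cdot)$ for some jointly measurable family of graphons $U$, with $\xi$ uniform on $[0,1]$. This is the Aldous--Hoover theorem in the form given by Diaconis and Janson~\cite{diaconis}. For this $U$, the left side of (\ref{eq:minimax}) equals $\|u-f\|^2_{L^2(\Omega)}$. By Lemmas~\ref{lem:trees} and~\ref{lem:main}, it can be made arbitrarily small, a contradiction.

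It remains to equalize the depths. A network with $\psi\equiv1$ can be \emph{padded} by one layer without changing its last features: prepend a layer with zero weights and a bias $\beta_*$ such that $\sigma(\beta_*)\ne0$, and divide the next weight matrix by $\sigma(\beta_*)$. Finally, the statement about finite graphs follows by taking $W$ to be the step function of the adjacency matrix. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:scalar}}

Clearly (iii) implies (ii), and (ii) implies (i) by Lemma~\ref{lem:trees}. Assume (i). Let $\Xi=\{0,1\}$ with the uniform measure, and let $T$ act on the fiber $b$ as $Q_{W_b}$. For both normalizations, its kernel is bounded and symmetric. Put $\varphi(b,x)=(-1)^b$. A feature separates the graphons exactly when it is not orthogonal to $\varphi$.

\emph{Sum normalization.} By (i), some tree function is not orthogonal to $\varphi$. By Lemma~\ref{lem:main}, neither is some narrow feature.

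\emph{Symmetric normalization.} Suppose that no GCN of dimension $d_\sigma$ with $\psi\equiv1$ separates the graphons. We show that then, at every depth, one with $\psi(t)=t$ does. Let $\mathcal A$ be the uniform closure of the span of the tree functions of $T$. It is a $T$-invariant algebra, and it is orthogonal to $\varphi$ by Lemma~\ref{lem:main}.

Put $D_b=\int d_{W_b}$, $e(b,x)=\sqrt{d_{W_b}(x)/D_b}$ and $c_b=\int e(b,x)\,dx$. On the fiber $b$ we have $T^j1=d_{W_b}^{1/2}P_b^j(d_{W_b}^{-1/2})$, where $P_b$ is the random walk operator of $W_b$. This walk has transition density at least $\ell$ and stationary density $d_{W_b}/D_b$. By Doeblin's theorem, $T^j1\to c_be$ uniformly on the fiber. The limit is orthogonal to $\varphi$, so $c_0^2=c_1^2$. Thus $c_0=c_1$ and $e\in\mathcal A$.

It follows that $\mathcal A$ is invariant under $f\mapsto e\,T(ef)$, which acts on the fiber $b$ as $T_{W_b}/D_b$. Hence
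\[
t(\tau,W_0)/D_0^{|E(\tau)|}=t(\tau,W_1)/D_1^{|E(\tau)|}
\]
for every tree $\tau$, and (i) forces $D_0\ne D_1$. For each $K$, the function $T^K(e^2)\in\mathcal A$ has the same positive integral on both fibers. So $T^Kd_{W_b}=D_bT^K(e^2)$ has different integrals on the two fibers. Imitating $K$ linear layers as in Step 3 of Lemma~\ref{lem:main} gives a separating GCN of depth $K$ with $\psi(t)=t$. This proves (iii).

\emph{Almost every parameter.} Let $\sigma$ be regular and real analytic. By padding, or by the preceding paragraph, a separating scalar GCN exists at every large enough depth. The function $\sigma$ extends holomorphically to a neighborhood of each compact real interval, and all features are bounded. So $H_{W_0}-H_{W_1}$ is a real analytic function on $\R^{2K+2}$. It is not identically zero, so its zero set is null.

\emph{Finite rank.} We may assume that some scalar GCN with $\psi\equiv1$ separates the graphons, since otherwise every depth works. The range $E\subset L^\infty(\Omega)$ of $T$ has dimension $r=r_0+r_1$. Write $h^{(0)}=1$ and $h^{(k)}=\sigma(w_kTh^{(k-1)}+\beta_k)$, and define analytic maps
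\[
Z_j:\R^{2j+1}\to E,\qquad Z_j(w_1,\beta_1,\dots,w_j,\beta_j,w_{j+1})=w_{j+1}Th^{(j)}.
\]
Padding gives an affine map $\iota$ with $Z_{j+1}\circ\iota=Z_j$. So the maximal ranks $\rho_j$ of the differentials of $Z_j$ satisfy $1=\rho_0\le\rho_1\le\dots\le r$. Fix $j\le r-1$ with $\rho_j=\rho_{j+1}$.

We claim that an analytic function on $E$ that vanishes on the image of $Z_j$ vanishes on the image of $Z_i$ for every $i>j$. Choose $\theta$ at which $Z_j$ has rank $\rho_j$. Near $\iota\theta$, the map $Z_{j+1}$ has constant rank $\rho_j$, so it maps a neighborhood of $\iota\theta$ onto a manifold of that dimension. Near $\theta$, the map $Z_j$ is a submersion into this manifold. Therefore $Z_{j+1}$ maps some nonempty open set into the image of $Z_j$. The identity theorem gives the claim for $i=j+1$.

Now assume the claim for some $i>j$, and let $\Phi$ vanish on the image of $Z_j$, hence on that of $Z_{j+1}$. For all $w,\beta$, the analytic function $z\mapsto\Phi(wT\sigma(z+\beta))$ vanishes on the image of $Z_j$, hence on that of $Z_i$. So $\Phi$ vanishes on the image of $Z_{i+1}$, and the claim follows.

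Apply the claim to the functions $z\mapsto\langle\varphi,\sigma(z+\beta)\rangle$. If no network of depth $j+1$ with $\psi\equiv1$ separated the graphons, then no such network of any depth would. So $K_0=r\ge j+1$ works. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:hierarchy}}

\subsubsection{Construction}
For $b\in\{0,1\}$, let $(\Omega_b,\pi_b)$ be the disjoint union of three parts, each of mass $1/3$.
\begin{itemize}
\item The \emph{sources} $\Src$ are triples $(s,i,r)$. Here $s$ is uniform on the unit sphere of $\R^m$. Given $s$, the \emph{label} $(i,r)\in[m]\times[3]$ has probability $(1+\theta_rs_i)/(3m)$, where $(\theta_1,\theta_2,\theta_3)=(\frac12,-1,\frac12)$.
\item The \emph{relays} $\Rel$ are pairs $(j,v)$, with $j$ uniform on $[m]$ and $v$ independent and uniform on the unit sphere. Let $\Rel_j$ be the set of relays with first coordinate $j$.
\item The \emph{frames} $\Frm_b$ are the matrices $g\in O(m)$ with $\det g=(-1)^b$, under the conditioned Haar measure.
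\end{itemize}
The sign of the determinant is the only difference between the two spaces. Let $e_1,\dots,e_m$ be the standard basis. Define a symmetric kernel $\kappa$ by
\[
\kappa\big((s,i,r),(j,v)\big)=\langle s,v\rangle,\qquad
\kappa\big((j,v),(j',v')\big)=\One_{j=j'}-\tfrac1m,\qquad
\kappa\big((j,v),g\big)=\langle v,ge_j\rangle,
\]
and by $\kappa=0$ on all other pairs of parts. Then $|\kappa|\le1$, and every row of $\kappa$ has $\pi_b$-mean zero. Let
\[
Pf(x)=\int\big(1+\tfrac12\kappa(x,y)\big)f(y)\,d\pi_b(y).
\]

The \emph{type} of a point is $0$ for a frame, $j$ for a relay in $\Rel_j$, and $m+3(i-1)+r$ for a source with label $(i,r)$. Put $\omega=1+\mathrm{type}/(4m)\in[1,2]$ and $Z=\int\omega\,d\pi_b$, which does not depend on $b$. Our graphons are
\[
W_b(x,y)=\frac{1+\frac12\kappa(x,y)}{2\,\omega(x)\,\omega(y)}\quad\text{on }(\Omega_b,\mu_b),\qquad d\mu_b=\frac{\omega}{Z}\,d\pi_b.
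\]
They take values in $[\frac1{16},\frac34]$. The degree function is $\delta=1/(2Z\omega)$, and
\begin{equation}\label{eq:TQ}
T_{W_b}f=\delta\,Pf,\qquad Q_{W_b}f=\delta^{1-p}P(\delta^{-q}f).
\end{equation}
So the two degree distributions agree, and $P$ is the random walk operator. The degree determines the type and conversely. Thus the possible initial embeddings are exactly the functions of the type.

For bounded $f$, put $\bar f=\int f\,d\pi_b$ and
\[
a=\tfrac12\!\int_{\Src}\!fs\,d\pi_b,\quad
u_j=\tfrac12\!\int_{\Rel_j}\!fv\,d\pi_b,\quad
c_j=\tfrac12\!\int_{\Rel}\!f\,(\One_{\Rel_j}-\tfrac1m)\,d\pi_b,\quad
y_j=\tfrac12\!\int_{\Frm_b}\!f\,ge_j\,d\pi_b.
\]
Then
\begin{equation}\label{eq:P}
Pf=\begin{cases}
\bar f+\langle\sum_ju_j,s\rangle&\text{on }\Src,\\
\bar f+c_j+\langle a+y_j,v\rangle&\text{on }\Rel_j,\\
\bar f+\sum_j\langle u_j,ge_j\rangle&\text{on }\Frm_b.
\end{cases}
\end{equation}
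Since $\sum_jc_j=0$, the rank is at most $1+m+(m-1)+2m^2$.

We record three instances of (\ref{eq:P}). Let $f_i$ equal $\theta_r$ on the sources with label $(i,r)$, for $r\in[3]$, and zero elsewhere. Let $f_i'=6m(\One_{\Rel_i}-\frac1m\One_\Rel)+\frac1m$. Both are functions of the type. Let $\phi_i=v_i\One_{\Rel_i}$. For a constant $c>0$,
\begin{equation}\label{eq:instances}
Pf_i=c\,v_i\One_\Rel,\qquad Pf_i'=\One_{\Rel_i}\ \text{ on }\Rel,\qquad
P\phi_i=\frac{s_i\One_\Src+g_{ii}\One_{\Frm_b}}{6m^2}.
\end{equation}

Finally, let $g$ be Haar distributed on $O(m)$, and expand one factor in $\E(\det g)^2=1$. Permuting columns shows that the $m!$ terms are equal, so $\E[\det g\prod_ig_{ii}]=1/m!$. Equivalently,
\begin{equation}\label{eq:det}
\E_{\Frm_0}\prod_{i=1}^mg_{ii}-\E_{\Frm_1}\prod_{i=1}^mg_{ii}=\frac2{m!}.
\end{equation}

\subsubsection{Proof of (a)}
Each of the $d$ initial features $f$ is a function of the type. So $u_j=y_j=0$, and $\bar f$, $c_j$ and $a$ do not depend on $b$. Since $d<m$, there is a hyperplane reflection $\rho$ that fixes all $d$ vectors $a$.

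By (\ref{eq:P}), the features $h^{(k)}_b$ with $k\ge1$ do not depend on the labels of the sources. Let $\bar\Omega_b$ be $\Omega_b$ with these labels deleted. The rule
\[
s\mapsto\rho s,\qquad(j,v)\mapsto(j,\rho v),\qquad g\mapsto\rho g
\]
defines a bijection $\bar\rho:\bar\Omega_0\to\bar\Omega_1$. It preserves $\kappa$ and carries the marginal of $\pi_0$ to that of $\pi_1$. By (\ref{eq:P}) and the choice of $\rho$, we have $h_1^{(1)}\circ\bar\rho=h_0^{(1)}$. By induction, $h_1^{(k)}\circ\bar\rho=h_0^{(k)}$ for all $k\ge1$.

The output is an integral against $\mu_b$. On $\Src$, the function $\omega$ is affine in $r$, so $\sum_r\theta_r\omega(s,i,r)=0$. Hence the conditional mean of $\omega$ given $s$ is constant, and $s$ is uniform under $\mu_b$ as well. Therefore $\bar\rho$ also carries the marginal of $\mu_0$ to that of $\mu_1$, and $H_{W_0}=H_{W_1}$.

\subsubsection{Proof of (b)}
Suppose that no GCN of dimension $m$ and depth $2$ separates the pair. We say that a function on $\Omega_0\sqcup\Omega_1$ is \emph{balanced} if its integrals against $\mu_0$ and $\mu_1$ agree.

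Take $\Theta^{(1)}=I$. By (\ref{eq:TQ}), the first-layer features are $\sigma(z_1),\dots,\sigma(z_m)$, where the $z_i$ can be chosen independently of each other in the linear space
\[
\mathcal L=\{\delta^{1-p}Pf+\beta:\ f\text{ a function of the type},\ \beta\in\R\}.
\]
Put $Y_i=Q_{W_b}\sigma(z_i)$. By assumption, $\sigma(\sum_it_iY_i+\beta)$ is balanced for all $t_i$ and $\beta$. By ridge density, so is $(\sum_it_iY_i)^m$. Taking the coefficient of $t_1\cdots t_m$, so is $Y_1\cdots Y_m$.

This product is linear and continuous in each $\sigma(z_i)$. It therefore stays balanced when each $\sigma(z_i)$ is replaced by any member of the uniformly closed span of $\sigma(\mathcal L)$. By ridge density, this span contains $z^2$, and hence $zz'$, for all $z,z'\in\mathcal L$. By (\ref{eq:instances}), the product of $\delta^{1-p}Pf_i$ and $\delta^{1-p}Pf_i'$ is a positive multiple of $\phi_i$. Since $\delta$ is constant on $\Rel_i$, we conclude that $\delta^{m(1-p)}\prod_iP\phi_i$ is balanced.

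On $\Src\cup\Rel$, this function does not depend on $b$. On $\Frm_b$, it is a fixed positive multiple of $\prod_ig_{ii}$. This contradicts (\ref{eq:det}).

Now take the random walk normalization and real analytic $\sigma$, and suppose only that no bias-free network separates the pair. The space $\mathcal L$ is unchanged, because $P1=1$. Choose $N\ge m$ with $\sigma^{(N)}(0)\ne0$. Differentiating $\sigma(\sum_it_iY_i)$ at $t=0$ shows that $Y_1^{N-m+1}Y_2\cdots Y_m$ is balanced. As before, we may replace $Y_i$ by $P\phi_i$ for $i\ge2$.

Take $z_1=\alpha+\epsilon Pf_1$, where $\sigma(\alpha)\sigma'(\alpha)\ne0$, and differentiate at $\epsilon=0$. It follows that $P^2f_1\prod_{i\ge2}P\phi_i$ is balanced. On $\Src\cup\Rel$, this function does not depend on $b$. On $\Frm_b$, it is a fixed positive multiple of $\sum_jg_{1j}\prod_{i\ge2}g_{ii}$. The terms with $j\ne1$ have the same mean on $\Frm_0$ and $\Frm_1$, as one sees by negating the first column. The term with $j=1$ again contradicts (\ref{eq:det}).

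\subsubsection{Proof of (c)}
Every vertex knows its degree. So by (\ref{eq:TQ}) we may assume that it receives $Pf$ for each coordinate $f$ of the message.

\emph{Sufficiency.} Let $d(K-1)\ge m$. Split $[m]$ into blocks $J_1,\dots,J_{K-1}$ of size at most $d$, and assign distinct message coordinates to the indices within each block. For $i\in J_k$, the sources send $f_i$ in round $k$, in the coordinate assigned to $i$. In round $k+1$, the relays of $\Rel_i$ send $v_i$ in that coordinate. All other messages are zero.

By (\ref{eq:instances}), $P\phi_i$ vanishes on the relays and $Pf_i$ vanishes on the frames, so the two kinds of messages do not interfere. Thus the relays learn $v_i$ in round $k$, and the frames learn $g_{ii}$ in round $k+1\le K$. The frames output $\prod_ig_{ii}$, and all other vertices output zero. By (\ref{eq:det}), this separates the pair. For each of the finitely many degrees, the local maps are polynomials in bounded quantities, so they have Lipschitz extensions.

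\emph{Necessity.} Let $d(K-1)<m$. We use two facts about a subspace $L\subset\R^m$ with orthogonal projection $\Pi$.
\begin{itemize}
\item[(F1)] If $\dim L\le m-1$, then $\Pi g$ has the same law on $\Frm_0$ and $\Frm_1$. To see this, multiply $g$ on the left by a reflection that fixes $L$ pointwise.
\item[(F2)] If $\dim L\le m-2$ and $f$ is a function of $\Pi g$ on the frames, the same for both $b$, then $y_j$ lies in $L$ and does not depend on $b$. Indeed, $y_j$ is fixed by every rotation that fixes $L$ pointwise, so $y_j=\Pi y_j$. It is then determined by the law of $\Pi g$, and (F1) applies.
\end{itemize}

We construct subspaces $\{0\}=L_{-1}=L_0\subseteq L_1\subseteq\dots\subseteq L_K$, with projections $\Pi_k$ and $\dim L_k\le dk$ for $k\ge0$, such that after $k$ rounds:
\begin{itemize}
\item on $\Src$, the record is the same function for both $b$;
\item on $\Rel_j$, it is a function of $\Pi_kv$, the same for both $b$;
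\item on $\Frm_b$, it is a function of $\Pi_{k-1}g$, the same for both $b$.
\end{itemize}
This holds for $k=0$. Assume it for some $k<K$, and let $f$ be a coordinate of the next message. We have $\dim L_{k-1}\le m-2$. This is clear for $k=0$, and otherwise $d(k-1)\le d(K-1)-d\le m-2$.

By (F1) and (F2), none of $\bar f,a,u_j,c_j,y_j$ depends on $b$, and $y_j\in L_{k-1}$. Negating the component of $v$ orthogonal to $L_k$ shows that $u_j\in L_k$. Let $L_{k+1}$ be spanned by $L_k$ and the $d$ vectors $a$ of this round. Formula (\ref{eq:P}) now gives the three assertions for $k+1$.

After the last round, $\dim L_{K-1}\le d(K-1)\le m-1$. By (F1), the final record has the same law under $\mu_0$ and $\mu_1$. Hence $H_{W_0}=H_{W_1}$. \hfill$\square$

\section{Conclusions and future work}

With sum or symmetric normalization, depth can fully replace embedding dimension in distinguishing graphons. With random walk normalization, it cannot replace even one dimension.

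Several questions remain. Our positive results give no explicit bound on the gap between the two outputs, and so none on the tolerable noise. They also give no bound on the number of channels in Theorem~\ref{thm:universal}. It would be useful to know how the best gap grows with $d$ under norm constraints. We do not know whether one channel, rather than two, suffices for the ReLU. Our lower bounds concern initial embeddings that depend on the degree, and it is natural to ask whether a similar hierarchy exists when vertex identifiers are available. Finally, Lemma~\ref{lem:main} uses boundedness of the kernel as well as self-adjointness. Removing the first assumption would be a step toward the same results for limits of sparse graphs.

\end{document}
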